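\documentclass[10pt,journal,compsoc,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\wh}{\widehat}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\osc}{osc}

\title{Sharp Reconstruction Bounds for Graph Diffusion\\ via Monotone Coupling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The reconstruction error of a graph diffusion model is the distance between the graphs that the true and the learned score generate from the same noise. For graphs on $n$ nodes and score matching loss $\cE$, Luo, Mo and Pan stated bounds of order $n^2\exp(n^2)\cE$ for standard diffusion and $n\exp(n)\cE$ for spectral diffusion, under a Lipschitz condition on the network. We replace that condition by a sign condition, on either the network or the data, and remove the exponential factors. For bounded entries, respectively eigenvalues, the bounds become $\mathcal O(n\sqrt{\cE}+n^2\cE)$ and $\mathcal O(\sqrt{n\cE}+n\cE)$, without early stopping. The condition on the data holds for ferromagnetic exponential random graphs at every temperature. For each law satisfying it, we determine the worst-case $\ell_1$ error up to absolute constants, and with the exact leading constant as $\cE\to0$. For spectral diffusion we also prove a bound that needs neither condition: for every law on graphs of bounded degree, the error per node tends to zero with $\cE$ at a rate independent of $n$.
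\end{abstract}

\section{Introduction}

A score-based model generates a graph by running a reversed time stochastic differential equation (SDE), with a learned score in place of the true one \cite{song}. Standard graph diffusion runs the SDE on the adjacency matrix \cite{jo}. The Graph Spectral Diffusion Model of Luo, Mo and Pan \cite{luo} runs it on the eigenvalues. In both cases one wants to know how far an error in the score moves the generated graph.

The main theorem of \cite{luo}, Proposition 2 there, compares the exact and learned SDEs with a common starting point and a common Brownian motion. It assumes that the Lipschitz norm of the network is controlled, and bounds the mean squared distance between the outputs by the loss times a factor of order $n^2\exp(n^2)$ or $n\exp(n)$. Such a bound is informative only when the loss is exponentially small. The factors also contain $\int_0^1\Sigma_t^{-2}\dd t$, where $\Sigma_t^2$ is the noise variance. This integral diverges for bounded schedules, so the stated orders have to be read with early stopping.

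The exponential comes from Gr\"onwall's inequality, and a better estimate of the Lipschitz constant does not remove it. Already for a mixture of two Erd\H{o}s--R\'enyi laws, the exact denoiser has Lipschitz constant of order $n^2$ at every noise level (Section~\ref{sec:examples}).

We use order instead. If the coordinates of the data are positively dependent, the reversed SDE preserves the coordinatewise order. The positive and negative parts of the score error then drive two processes that enclose both trajectories. The expected gap between two ordered processes depends only on their separate laws, and Girsanov's theorem controls these laws without any Lipschitz constant. Our contributions are as follows.

\begin{itemize}
\item We prove polynomial reconstruction bounds for both graph diffusion models. They hold for any network if the data are positively dependent, and for any bounded data if the network preserves order (Proposition~\ref{p:upper}, Corollary~\ref{c:graphs}).
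\item We show that the $\ell_1$ bound is optimal for each positively dependent law, and we find its exact leading constant. For adjacency matrices this constant is determined by the variance of the number of edges given the starting point (Proposition~\ref{p:sharp}).
\item We give two bounds for arbitrary bounded data and arbitrary networks. For spectral diffusion, the relative error depends on $n$ at most polylogarithmically (Proposition~\ref{p:sorted}). For both models, the Lipschitz constant in Gr\"onwall's exponent can be replaced by its geometric mean with the size of the negative correlations (Proposition~\ref{p:frustration}).
\end{itemize}

\section{Related Work}

Bounds under a common noise usually rest on Lipschitz or one-sided Lipschitz estimates \cite{kwon}. For data in a ball of radius $R$, the analyses in \cite{debortoli,beyler,hiro} pay a factor exponential in $R^2$ and in the final signal-to-noise ratio $\tau$. The most recent one has $\exp(R^2\tau)$ \cite[Theorem 4.1]{hiro}. For a graph, $R^2$ is twice the number of edges in either representation, so the factor is still $\exp(\Theta(n))$ for sparse graphs and $\exp(\Theta(n^2))$ for dense ones. Better stability is known for weakly log-concave or otherwise regular densities \cite{silveri,steph,chewi}, a class that excludes laws on simple graphs. Cont \cite{cont} obtains a logarithmic stability estimate for the probability flow ODE by the method of Crippa and De Lellis \cite{crippa}. It requires early stopping, and its conversion to the score matching loss involves an inverse density.

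Girsanov's theorem gives polynomial bounds on the distance between the \emph{laws} of the outputs \cite{chen,benton}. Closest to us is the work of Giapitzakis, Moitra, Risteski and Rohatgi \cite{giap}. They bound the error in the mean of a single statistic by a first-order term, governed by its posterior expectation, plus a term linear in the loss. Results on laws do not bound the reconstruction error, because the coupling is prescribed. We show that under positive dependence a bound of this form holds for the trajectories themselves. To our knowledge, no polynomial reconstruction bound was previously known for this class.

Our tools have the following sources. We write the reversed SDE as Eldan's stochastic localization \cite{eldan}, following \cite{alaoui,montanari}. The correlation inequality is from \cite{fkg,karlin}, and the comparison principle is the classical one for cooperative systems \cite{smith}. Enclosing a process between two ordered copies is familiar from Markov chains \cite{propp} and from order-preserving SPDEs \cite{butkovsky}. One of our lower bounds couples exponential tilts through a common noise, as in the parallel coupling of Klartag and Lehec \cite{klartag}. Proposition~\ref{p:sorted} combines the cube-root rate of isotonic regression \cite{zhang} with the idea of \cite{crippa} of estimating the Jacobian along typical trajectories.

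\section{Preliminaries}

\subsection{Notations}

We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_1$ for the entrywise $\ell_1$ norm, and $\|\cdot\|_*$ for the nuclear norm. Inequalities between vectors, the operations $\vee$ and $\wedge$, and the parts $u_\pm\geqslant0$ of $u=u_+-u_-$ are coordinatewise. The all-ones vector is $\one$, and $S(z)\triangleq\sum_i z_i$. The data law $\mu$ is supported in a box $Q=[q,q+D]^d$. We put $\osc f\triangleq\sup_Q f-\inf_Q f$ and $\Delta\triangleq\osc S=dD$.

\subsection{Score-based Diffusion and Its Denoiser}

Let the schedule $\sigma$ be positive and continuous on $[0,1]$, and set
\[
\alpha_t\triangleq e^{-\frac12\int_0^t\sigma_s^2\dd s},\qquad
\Sigma_t^2\triangleq1-\alpha_t^2,\qquad
\tau_t\triangleq\alpha_t^2/\Sigma_t^2 .
\]
Let $p_t$ be the density of $\alpha_tZ+\Sigma_t\xi$, where $Z\sim\mu$ and $\xi$ is an independent standard Gaussian vector. The exact reversed time SDE is
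\[
\dd\bar Z_t=\big(-\tfrac12\sigma_t^2\bar Z_t-\sigma_t^2\nabla\log p_t(\bar Z_t)\big)\dd\bar t+\sigma_t\dd\bar B_t,\qquad \bar Z_1\sim p_1,
\]
where $\dd\bar t$ is a negative time step. The learned process $\wh Z_t$ uses a network $s$ in place of $\nabla\log p_t$. As in the proof in \cite{luo}, it has the same starting point and the same $\bar B$.

We take $\tau=\tau_t\in[\tau_1,\infty)$ as the time variable. Put $Y_\tau\triangleq\sqrt{\tau(1+\tau)}\,\bar Z_t$ and $\wh Y_\tau\triangleq\sqrt{\tau(1+\tau)}\,\wh Z_t$. By It\^o's formula and Tweedie's formula, the two SDEs become
\begin{equation}\label{e:sde}
\dd Y_\tau=m(Y_\tau,\tau)\dd\tau+\dd B_\tau,\qquad
\dd\wh Y_\tau=\wh m(\wh Y,\tau)\dd\tau+\dd B_\tau,\qquad
\wh Y_{\tau_1}=Y_{\tau_1}.
\end{equation}
Here $B$ is a Brownian motion for the underlying filtration $(\mathcal F_\tau)$, and $\wh m=(\wh Z_t+\Sigma_t^2s)/\alpha_t$ is the learned denoiser. The exact denoiser $m(y,\tau)$ is the mean of
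\[
\mu_{y,\tau}(\dd z)\propto e^{\langle y,z\rangle-\tau\|z\|^2/2}\mu(\dd z).
\]
Its Jacobian $C(y,\tau)\triangleq\nabla_ym(y,\tau)$ is the covariance matrix of $\mu_{y,\tau}$. Since $Q$ is bounded, $m$, $C$ and $\nabla_yC$ are bounded.

\begin{lemma}[Localization \cite{eldan,alaoui,montanari}]\label{l:loc}
Given $Y_{\tau_1}=y$, the process $Y$ has the law of $y+(\tau-\tau_1)Z'+W_{\tau-\tau_1}$, where $Z'\sim\mu_{y,\tau_1}$ and $W$ is an independent Brownian motion. Unconditionally, $Z\triangleq\lim_{\tau\to\infty}Y_\tau/\tau=\bar Z_0$ has law $\mu$, and $Y_\tau-\tau Z\sim N(0,\tau I)$ is independent of $Z$. The law of $Z$ given $\mathcal F_\tau$ is $\mu_{Y_\tau,\tau}$. In particular, $m(Y_\tau,\tau)$ is a martingale converging to $Z$.
\end{lemma}

A \emph{score model} is a progressively measurable functional $\wh m$ of the path, bounded on bounded sets of paths and times, for which \eqref{e:sde} has an adapted solution on $[\tau_1,\infty)$. This includes Lipschitz networks and their time discretizations. Its loss is evaluated along the exact process:
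\begin{equation}\label{e:loss}
\cE\triangleq\int_0^1\sigma_t^2\,\E\|s(\bar Z,t)-\nabla\log p_t(\bar Z_t)\|^2\dd t
=\E\int_{\tau_1}^\infty\|\wh m(Y,\tau)-m(Y_\tau,\tau)\|^2\dd\tau .
\end{equation}
This is at most $\|\sigma\|_\infty^2$ times the time average of the objective in \cite{luo}.

For a path $y$, let $\Phi(y)$ be the coordinatewise $\limsup_{\tau\to\infty}y_\tau/\tau$, clipped to $Q$. The two outputs are $Z=\Phi(Y)$ and $\wh Z\triangleq\Phi(\wh Y)$. If the learned SDE has a limit in $Q$ at $t=0$, then $\wh Z$ is that limit. By Lemma~\ref{l:stop}, this happens with probability at least $1-3\cE$.

\section{Methodology}

Section 4.1 places the two graph models in this setting. Section 4.2 introduces the sign condition, and Section 4.3 states the results.

\subsection{Standard and Spectral Graph Diffusion}

In the standard model, $Z$ is the adjacency matrix $A_0\in[0,1]^{n\times n}$, so $d=n^2$ and $\wh A_0^{\rm full}=\wh Z$. The variant with symmetric noise is the case $d=\binom n2$.

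In the spectral model, $A_0=U_0\,\mathrm{diag}(Z)\,U_0^\top$, so $d=n$. As in the theorem of \cite{luo}, the eigenvectors are held fixed and $\wh A_0^{\rm spec}=U_0\,\mathrm{diag}(\wh Z)\,U_0^\top$. Therefore
\[
\|A_0-\wh A_0^{\rm spec}\|=\|Z-\wh Z\|,\qquad
\|A_0-\wh A_0^{\rm spec}\|_*=\|Z-\wh Z\|_1 .
\]

\subsection{Order-preserving Diffusion}

\begin{definition}[Cooperative Denoisers and Attractive Laws]
A bounded field $F(y,\tau)$, continuously differentiable in $y$ with bounded Jacobian, is \emph{cooperative} if $\partial F_i/\partial y_j\geqslant0$ whenever $i\neq j$. The law $\mu$ is \emph{attractive} if $m$ is cooperative, that is, if all entries of $C(y,\tau)$ are nonnegative.
\end{definition}

The size of the Jacobian will not enter Propositions~\ref{p:upper} and~\ref{p:sharp}. The relevant quantities are the conditional variances
\[
V_f\triangleq\E\Var\big(f(Z)\mid Y_{\tau_1}\big),\qquad V\triangleq V_S .
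\]
Estimating $S(Z)$ by its mean, or by $S(Y_{\tau_1})/\tau_1$, shows that for every law
\begin{equation}\label{e:V}
V\leqslant\min\{\Var S(Z),\ d/\tau_1\}.
\end{equation}
For a nondecreasing Borel function $f:Q\to\R$, let $\Gamma_f(z,z')\triangleq f(z\vee z')-f(z\wedge z')$. Then $\Gamma_f(z,z')\geqslant|f(z)-f(z')|$ and $\Gamma_S(z,z')=\|z-z'\|_1$.

\subsection{Theoretical Analysis}

Propositions~\ref{p:upper} and~\ref{p:sharp} are the main results. Propositions~\ref{p:sorted} and~\ref{p:frustration} drop the sign condition. All proofs are in Appendix~\ref{app}.

\begin{proposition}[Polynomial Reconstruction Bound]\label{p:upper}
Suppose that either (a) $\mu$ is attractive and $\wh m$ is any score model, or (b) $\mu$ is any law on $Q$ and $\wh m$ is cooperative. Then, for every nondecreasing Borel function $f$,
\[
\E\,\Gamma_f(Z,\wh Z)\leqslant6\sqrt{V_f\,\cE}+4(\osc f)\,\cE .
\]
In particular, $\E\|Z-\wh Z\|_1\leqslant6\sqrt{V\cE}+4\Delta\cE$. In case (a) there is also an event $\Omega_0$, not depending on $f$, such that $\PP(\Omega_0^c)\leqslant3\cE$ and $\E[\Gamma_f(Z,\wh Z);\Omega_0]\leqslant6\sqrt{V_f\,\cE}$.
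\end{proposition}

Combining this with \eqref{e:V} and $\|Z-\wh Z\|^2\leqslant D\|Z-\wh Z\|_1$ gives the counterpart of the theorem of \cite{luo}.

\begin{corollary}[Adjacency Matrices]\label{c:graphs}
Assume (a) or (b) for the model in question. In the spectral model, let the eigenvalues lie in $[-b,b]$. Then
\begin{align*}
\E\|A_0-\wh A_0^{\rm full}\|^2&\leqslant6n\sqrt{\cE/\tau_1}+4n^2\cE,\\
\E\|A_0-\wh A_0^{\rm spec}\|^2&\leqslant2b\,\E\|A_0-\wh A_0^{\rm spec}\|_*
\leqslant12b\sqrt{n\cE/\tau_1}+16b^2n\,\cE .
\end{align*}
\end{corollary}

\begin{remark}
For an attractive law on simple graphs, Markov's inequality on $\Omega_0$ gives $\PP(\wh A_0^{\rm full}\neq A_0)\leqslant6\sqrt{V\cE}+3\cE$, because the output is a simple graph on that event (Lemma~\ref{l:stop}). For a fixed schedule, a loss of $o(n^{-2})$ thus reconstructs every edge with probability tending to one. Taking $f$ to be an indicator shows that the two outputs disagree on a given monotone property, such as connectivity, with probability at most $3\sqrt\cE+3\cE$, for every $n$.
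\end{remark}

Let $\cR(\eps)$ be the supremum of $\E\|Z-\wh Z\|_1$ over all score models with $\cE\leqslant\eps$.

\begin{proposition}[Worst-case Error of Each Attractive Law]\label{p:sharp}
For every attractive law and every $0<\eps\leqslant1$,
\[
\tfrac1{12}\big(\sqrt{V\eps}+\Delta\eps\big)\leqslant\cR(\eps)\leqslant6\big(\sqrt{V\eps}+\Delta\eps\big).
\]
If $V>0$, then $\cR(\eps)/\sqrt{V\eps}\to1$ as $\eps\to0$. The lower bounds hold for every law on $Q$.
\end{proposition}

\begin{remark}
For the standard model on simple graphs, the score models in the lower bound output $0/1$ matrices. Proposition~\ref{p:sharp} therefore holds verbatim for $\E\|A_0-\wh A_0^{\rm full}\|^2$, the quantity studied in \cite{luo}. In particular, if the number of edges is not constant, no bound linear in $\cE$ holds for all score models. For $G(n,\frac12)$ and a fixed schedule, independence of the edges gives $V\asymp n^2$, so both terms in the first bound of Corollary~\ref{c:graphs} are necessary. For the spectral model, the optimality is in the nuclear norm.
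\end{remark}

The next result uses only the fact that eigenvalues are listed in order.

\begin{proposition}[Spectral Diffusion for Arbitrary Graph Laws]\label{p:sorted}
Let $Z$ be the sorted spectrum of a random symmetric matrix with $\|A_0\|\leqslant R$, and project $\wh Z$ onto the centered ball of radius $R$. For each $\kappa\in(0,4)$ there is a constant $c_\kappa$, depending only on $\kappa$, such that every score model with $\cE\leqslant\eps\leqslant\frac12$ satisfies
\[
\E\|A_0-\wh A_0^{\rm spec}\|^2\leqslant c_\kappa\,\frac{R^2\log_2^3(2n)}{\log^\kappa(1/\eps)} .
\]
If the eigenvalues lie in $[-b,b]$ and we take $R=b\sqrt n$, then
\[
\frac1n\,\E\|A_0-\wh A_0^{\rm spec}\|^2\leqslant\frac{c_\kappa\,b^2}{\log^\kappa(1/\eps)} .
\]
\end{proposition}

\begin{remark}
The second bound applies to every law on graphs of maximum degree $b$. A given error per node is then guaranteed by a loss that does not depend on $n$ or on the schedule, whereas a bound of order $n\exp(n)\cE$ requires an exponentially small loss. The price of this generality is the logarithmic rate in $\eps$. We do not claim that this rate is optimal.
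\end{remark}

For a general law, define
\[
L\triangleq\sup_{y,\tau}\max_i\sum_j|C_{ij}(y,\tau)|,\qquad
\nu\triangleq\sup_{y,\tau}\max_i\sum_j\big(C_{ij}(y,\tau)\big)_- .
\]
Thus $L$ is the $\ell_1$ Lipschitz constant of $m$, and $\nu=0$ exactly when $\mu$ is attractive.

\begin{proposition}[The Cost of Negative Correlations]\label{p:frustration}
For every law on $Q$, every score model and every stopping point $\delta\in(0,1)$, there is an event $\Omega_0$ with $\PP(\Omega_0^c)\leqslant3\cE$ and
\[
\E\big[\|\bar Z_\delta-\wh Z_\delta\|_1;\Omega_0\big]
\leqslant(1+L\tau_\delta)\exp\big(4\tau_\delta\sqrt{L\nu}\big)\sqrt{3d\,\cE}.
\]
\end{proposition}

\begin{remark}
Gr\"onwall's inequality in $\ell_1$ would give the exponent $\tau_\delta L$. Since $\nu\leqslant L\leqslant dD^2/4$, our exponent is always $\mathcal O(d)$ for fixed $D$ and $\delta$, which is the order stated in \cite{luo}. It is $o(d)$ whenever $\nu=o(d)$.
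\end{remark}

\section{Examples}\label{sec:examples}

A density $p$ with respect to a product measure is called $\mathrm{MTP}_2$ if $p(z\vee z')p(z\wedge z')\geqslant p(z)p(z')$. Under such a density, any two bounded nondecreasing functions have nonnegative covariance \cite{fkg,karlin}. Multiplying $p$ by functions of single coordinates preserves the condition. Hence every $\mathrm{MTP}_2$ law on $Q$ is attractive. If the edge indicators of a simple graph are $\mathrm{MTP}_2$, its adjacency matrix is attractive too, since a tilt of the matrix factorizes over the edges.

\smallskip
\noindent\textbf{Exponential random graphs.} Let $x_{ij}$ be the edge indicators, and let $N_k(x)$ count the copies of a fixed graph. Consider
\[
p(x)\propto\exp\Big(\sum_{i<j}\theta_{ij}x_{ij}+\sum_k\beta_kN_k(x)\Big),\qquad\theta_{ij}\in\R,\quad\beta_k\geqslant0 .
\]
Products of edge indicators are supermodular, so $p$ is $\mathrm{MTP}_2$. The $\beta_k$ may be arbitrarily large, and phase coexistence is allowed. Independent edges, including block models with given labels, are the case $\beta=0$.

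\smallskip
\noindent\textbf{Mixtures of Erd\H{o}s--R\'enyi laws.} In a mixture of the laws $G(n,r)$ over $r\in(0,1)$, the probability of a graph is a log-convex function of its number of edges. Such a mixture is therefore $\mathrm{MTP}_2$. Take $\mu=\frac12G(n,\frac13)+\frac12G(n,\frac23)$. At $y=\frac\tau2\one$ we have $\mu_{y,\tau}=\mu$, so the largest eigenvalue of $C(y,\tau)$ is at least $\Var S(Z)/n^2\asymp n^2$ for every $\tau$. The Gr\"onwall factor for $m$ is then $\exp(\Theta(n^2))$ even with early stopping, while Corollary~\ref{c:graphs} is polynomial.

\smallskip
\noindent\textbf{Spectra of weighted graphs.} Let $A_0$ be real symmetric, with density proportional to $\exp(-\operatorname{tr}w(A))$ on the matrices of operator norm at most $b$. Here $w$ is any bounded Borel function, not necessarily convex. The sorted eigenvalues have density proportional to $\prod_{i<j}(z_i-z_j)_+\prod_ie^{-w(z_i)}$. A log-concave function of $z_i-z_j$ is $\mathrm{MTP}_2$, so this law is attractive. The same is true of the top $k$ eigenvalues, since marginals of $\mathrm{MTP}_2$ laws are $\mathrm{MTP}_2$ \cite{karlin}. The full spectrum of a loopless graph sums to zero, so it is attractive only if it is deterministic. Proposition~\ref{p:sorted} covers these graphs.

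\section{Conclusion}

When the exact or the learned reversed SDE preserves order, the reconstruction error of graph diffusion grows only polynomially with $n$. For an attractive law, its worst case is of order $\sqrt{V\cE}+\Delta\cE$. For spectral diffusion, sorting the eigenvalues already removes the exponential dependence on $n$, at a logarithmic rate in the loss. We do not prove a polynomial bound for the standard model with arbitrary data and arbitrary networks. As in \cite{luo}, errors from the initial distribution and from the choice of eigenvectors are not part of the quantity we bound.

\appendices
\section{Proof Details}\label{app}

Time integrals without limits are over $[\tau_1,\infty)$, and we often omit the time argument of $m$ and $C$. We use three standard facts.

First, if $|g|\leqslant c$ and $P,P'$ are probability measures, then
\begin{equation}\label{e:hell}
\big|\|g\|_{L^2(P)}-\|g\|_{L^2(P')}\big|
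\leqslant c\Big(\int\big(\sqrt{\dd P}-\sqrt{\dd P'}\big)^2\Big)^{1/2}
\leqslant c\sqrt{\KL(P\|P')} .
\end{equation}
The first step is Minkowski's inequality. Second, if $\wh m$ is bounded, Girsanov's theorem on increasing finite intervals gives
\begin{equation}\label{e:kl}
\KL\big(\mathrm{law}(Y)\,\|\,\mathrm{law}(\wh Y)\big)=\cE/2 .
\end{equation}
Third, the normalizing constant $N(y,\tau)$ of $\mu_{y,\tau}$ solves the backward heat equation, and $m=\nabla\log N$. Hence $\partial_\tau m+Cm+\frac12\sum_i\partial_i^2m=0$. By It\^o's formula, for any adapted and locally integrable $h$,
\begin{equation}\label{e:ito}
\dd X=(m(X)+h)\dd\tau+\dd B\quad\Longrightarrow\quad
\dd\,m(X)=C(X)(h\,\dd\tau+\dd B).
\end{equation}

\subsection{Proof of Proposition~\ref{p:upper}}

We state three lemmas, deduce the proposition, and then prove the lemmas. Let $F(y,\tau)$ be a bounded field with bounded Jacobian. For $a\in(0,1]$, a \emph{control of level $a$} is a progressively measurable process $h$ with $K_h\triangleq\int\|h_\tau\|^2\dd\tau\leqslant a$. Let $X^h$ be the unique solution of
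\[
\dd X^h_\tau=\big(F(X^h_\tau,\tau)+h_\tau\big)\dd\tau+\dd B_\tau,\qquad X^h_{\tau_1}=Y_{\tau_1}.
\]
When $F=m$ we write $Y^h$ for $X^h$ and $Z^h$ for $\Phi(Y^h)$. Put $\gamma_a\triangleq(1+\sqrt{a/2})^2$, which is less than $3$.

\begin{lemma}[Change of Measure]\label{l:gir}
For a control $h$ of level $a$, there is a probability measure $\PP^h$, equivalent to $\PP$, under which $X^h$ has the law that $X^0$ has under $\PP$. Each of $\E K_h$ and $\E^hK_h$ is at most $\gamma_a$ times the other, and
\[
\chi^2(\PP\|\PP^h)\leqslant3(e-1)\,\E K_h .
\]
Consequently, $\E\Psi(X^h)\leqslant3(\E\Psi(X^0)^2)^{1/2}$ for every nonnegative path functional $\Psi$.
\end{lemma}

\begin{lemma}[Stopping the Score Error]\label{l:stop}
For every law, score model and $a\in(0,1]$, there is a control $h$ of level $a$ such that $\E K_h\leqslant\gamma_a\cE$, and $\wh Y=Y^h$ on $\Omega_0\triangleq\{K_h<a\}$. In particular, $\PP(\Omega_0^c)\leqslant3\cE/a$, and on $\Omega_0$ the ratio $\wh Y_\tau/\tau$ converges almost surely to a point of $\mathrm{supp}(\mu)$.
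\end{lemma}

\begin{lemma}[Envelopes]\label{l:env}
Let $F$ be cooperative and let $h$ be a control. Then $X^0$ and $X^h$ both lie between $X^{-h_-}$ and $X^{h_+}$ at all times. Moreover, for nondecreasing $f$ and $v\triangleq\E\Var(f(\Phi(X^0))\mid Y_{\tau_1})$,
\[
\E\,\Gamma_f\big(\Phi(X^0),\Phi(X^h)\big)\leqslant\sqrt{11\,v\,\E K_h}.
\]
\end{lemma}

\begin{proof}[Proof of Proposition~\ref{p:upper}]
In case (a), take $h$ and $\Omega_0$ from Lemma~\ref{l:stop} with $a=1$. Lemma~\ref{l:env} with $F=m$ gives
\[
\E[\Gamma_f(Z,\wh Z);\Omega_0]\leqslant\E\,\Gamma_f(Z,Z^h)\leqslant\sqrt{33\,V_f\,\cE}.
\]
The complement of $\Omega_0$ contributes at most $3(\osc f)\cE$.

In case (b), take $F=\wh m$, so that $X^0=\wh Y$. Let $h_\tau=(m-\wh m)(Y_\tau,\tau)$ until the integral of its squared norm reaches $1$, and $h_\tau=0$ afterwards. Then $\E K_h\leqslant\cE$, and $X^h=Y$ outside an event of probability at most $\cE$. Apply \eqref{e:hell} and \eqref{e:kl} to the path functional
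\[
g(y)=f(\Phi(y))-\E[f(Z)\mid Y_{\tau_1}=y_{\tau_1}].
\]
This gives $\sqrt v\leqslant(\E g(\wh Y)^2)^{1/2}\leqslant\sqrt{V_f}+(\osc f)\sqrt{\cE/2}$. By Lemma~\ref{l:env},
\[
\E\,\Gamma_f(Z,\wh Z)\leqslant\sqrt{11\,V_f\,\cE}+\big(\sqrt{11/2}+1\big)(\osc f)\,\cE,
\]
which implies the stated bound.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:gir}]
Define $\dd\PP^h/\dd\PP=\exp(-\int\langle h,\dd B\rangle-K_h/2)$. Since $K_h$ is bounded, Girsanov's theorem applies on the whole time axis. The two measures agree on $\mathcal F_{\tau_1}$, and $B+\int_{\tau_1}^{\cdot}h$ is a Brownian motion under $\PP^h$. Uniqueness for the SDE with drift $F$ identifies the law of $X^h$.

We have $\KL(\PP\|\PP^h)=\frac12\E K_h$ and $\KL(\PP^h\|\PP)=\frac12\E^hK_h$. Applying \eqref{e:hell} to $g=\sqrt{K_h}\leqslant\sqrt a$, in both directions, compares the two expectations. Next,
\[
\frac{\dd\PP}{\dd\PP^h}=e^{K_h}\,\frac{\dd\PP^{-h}}{\dd\PP}.
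\]
Therefore
\[
\chi^2(\PP\|\PP^h)=\E\frac{\dd\PP}{\dd\PP^h}-1=\E^{-h}\big[e^{K_h}-1\big]
\leqslant(e-1)\E^{-h}K_h\leqslant3(e-1)\E K_h ,
\]
where the last step is the comparison for the control $-h$. The final claim follows from the Cauchy--Schwarz inequality and $1+\chi^2\leqslant9$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:stop}]
For a path $y$, let $I_\tau(y)=\int_{\tau_1}^\tau\|\wh m(y,s)-m(y_s,s)\|^2\dd s$, which is continuous in $\tau$. Set
\[
h_\tau=\big(\wh m(\wh Y,\tau)-m(\wh Y_\tau,\tau)\big)\,1\{I_\tau(\wh Y)<a\}.
\]
Since $m$ is Lipschitz, $Y^h=\wh Y$ until $I_\tau(\wh Y)$ reaches $a$. The functional $I_\tau$ depends only on the path up to time $\tau$, so
\[
K_h=a\wedge I_\infty(\wh Y)=a\wedge I_\infty(Y^h).
\]
By Lemma~\ref{l:gir}, $\E^hK_h=\E[a\wedge I_\infty(Y)]\leqslant\cE$, and hence $\E K_h\leqslant\gamma_a\cE$. Markov's inequality bounds $\PP(\Omega_0^c)$. The convergence follows from Lemma~\ref{l:loc} and the equivalence of $\PP$ and $\PP^h$.
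\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:env}]
If $k\leqslant k'$ are controls, then $u=X^{k'}-X^k$ satisfies
\[
u'=Mu+k'-k,\qquad u_{\tau_1}=0,\qquad M=\int_0^1\nabla F(X^k+su)\,\dd s .
\]
For a large constant $c$, the matrix $M+cI$ is bounded and has nonnegative entries. Every term of the Picard series for $e^{c\tau}u_\tau$ is then nonnegative, so $u\geqslant0$. Both $0$ and $h$ lie between $-h_-$ and $h_+$, which proves the first claim. Since $\Phi$ and $f$ are nondecreasing,
\begin{equation}\label{e:sandwich}
\Gamma_f\big(\Phi(X^0),\Phi(X^h)\big)\leqslant f(\Phi(X^{h_+}))-f(\Phi(X^{-h_-})).
\end{equation}

Let $\bar f=\E[f(\Phi(X^0))\mid Y_{\tau_1}]$. For any control $k$, the variable $f(\Phi(X^k))-\bar f$ has mean $0$ and variance $v$ under $\PP^k$. By the Cauchy--Schwarz inequality and Lemma~\ref{l:gir},
\[
\big|\E[f(\Phi(X^k))-\bar f]\big|\leqslant\sqrt{v\,\chi^2(\PP\|\PP^k)}\leqslant\sqrt{3(e-1)\,v\,\E K_k}.
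\]
Apply this with $k=h_+$ and $k=-h_-$. Since $K_{h_+}+K_{h_-}=K_h$, the right side of \eqref{e:sandwich} has expectation at most $\sqrt{6(e-1)v\,\E K_h}$. Finally, $6(e-1)<11$.
\end{proof}

\subsection{Proof of Proposition~\ref{p:sharp}}

\begin{proof}
The upper bound with constant $6$ follows from Proposition~\ref{p:upper}.

\emph{Lower bounds.} Write $\mu_y=\mu_{y,\tau_1}$, and let $(\pi_y)$ be a measurable family of laws on $Q$. Given the starting point $y$, let $\wh m$ be the posterior mean of $Z'\sim\pi_y$ from the observation $y+(\tau-\tau_1)Z'+W_{\tau-\tau_1}$. This is a score model, bounded and Lipschitz in the current state. By Lemma~\ref{l:loc}, its output has conditional law $\pi_y$. By \eqref{e:kl} and data processing,
\[
\cE\leqslant2\,\E\KL(\mu_{Y_{\tau_1}}\|\pi_{Y_{\tau_1}}).
\]
Also $\E\|Z-\wh Z\|_1\geqslant|\E S(\wh Z)-\E S(Z)|$. We make two choices of $\pi_y$.

First take $\pi_y\propto e^{\theta S}\mu_y$ with $\theta>0$. The score model is then $m(\cdot+\theta\one,\tau)$. Let $\psi_y(s)=\log\int e^{sS}\dd\mu_y$. For $0\leqslant s\leqslant\theta$, the tilt by $e^{sS}$ has density between $e^{-\theta\Delta}$ and $e^{\theta\Delta}$ with respect to $\mu_y$. Comparing variances gives
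\[
e^{-\theta\Delta}\psi_y''(0)\leqslant\psi_y''(s)\leqslant e^{\theta\Delta}\psi_y''(0).
\]
Now $\KL(\mu_y\|\pi_y)=\psi_y(\theta)-\theta\psi_y'(0)$, the mean of $S$ moves by $\psi_y'(\theta)-\psi_y'(0)$, and $\E\psi''_{Y_{\tau_1}}(0)=V$. So the loss is at most $\theta^2e^{\theta\Delta}V$, and the error is at least $\theta e^{-\theta\Delta}V$. If $V>0$, put $x=\Delta\sqrt{\eps/V}$ and $\theta=e^{-x/2}\sqrt{\eps/V}$. Then $\theta\Delta\leqslant x$ and $\cE\leqslant\eps$, whence
\begin{equation}\label{e:low1}
\cR(\eps)\geqslant e^{-3x/2}\sqrt{V\eps}.
\end{equation}

Second, one of the two extreme corners $z^\circ$ of $Q$ satisfies $|S(z^\circ)-\E S(Z)|\geqslant\Delta/2$. Take $\pi_y=(1-\frac\eps3)\mu_y+\frac\eps3\delta_{z^\circ}$. The loss is at most $-2\log(1-\eps/3)\leqslant\eps$, so
\begin{equation}\label{e:low2}
\cR(\eps)\geqslant\Delta\eps/6 .
\end{equation}
Use \eqref{e:low1} if $\Delta\eps\leqslant\sqrt{V\eps}$, which means $x\leqslant1$, and use \eqref{e:low2} otherwise. Since $e^{-3/2}>\frac16$, this gives the constant $\frac1{12}$. Inequality \eqref{e:low1} also gives $\liminf_{\eps\to0}\cR(\eps)/\sqrt{V\eps}\geqslant1$.

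\emph{The leading constant.} Fix an attractive law with $V>0$. For a score model with $\cE\leqslant\eps$, take $h$ from Lemma~\ref{l:stop} with $a=\eps^{1/4}$. Write $Y^+=Y^{h_+}$, $Y^-=Y^{-h_-}$ and $Z^\pm=\Phi(Y^\pm)$. By \eqref{e:sandwich},
\[
\E\|Z-\wh Z\|_1\leqslant\E[S(Z^+)-S(Z^-)]+3\Delta\eps^{3/4}.
\]
Let $g=C\one\geqslant0$. By Lemmas~\ref{l:loc} and~\ref{l:gir}, $m(Y^\pm_\tau)\to Z^\pm$ almost surely. Hence \eqref{e:ito} and It\^o's isometry give
\[
\E[S(Z^+)-S(Z^-)]=\E\int\big(\langle g(Y^+),h_+\rangle+\langle g(Y^-),h_-\rangle\big)\dd\tau,
\qquad\E\int\|g(Y)\|^2\dd\tau=V .
\]
Put $\eta_\pm^2=\E\int\|g(Y^\pm)-g(Y)\|^2\dd\tau$. Since $\|h_++h_-\|=\|h\|$, the Cauchy--Schwarz inequality yields
\[
\E[S(Z^+)-S(Z^-)]\leqslant\sqrt{\gamma_a\eps}\,\big(\sqrt V+\eta_++\eta_-\big).
\]
As $\gamma_a\to1$, it remains to show that $\eta_\pm\to0$ uniformly over the score models.

Fix $T>\tau_1$, and let $c$ be a Lipschitz constant of $m$. On $[\tau_1,T]$, Gr\"onwall's inequality gives $\|Y^\pm-Y\|\leqslant e^{cT}\sqrt{aT}$. Since $g$ is Lipschitz, this interval contributes $o(1)$ to $\eta_\pm^2$ as $\eps\to0$. For the tail, let $\Xi_T=\int_T^\infty\|g(Y)\|^2\dd\tau$. The variable $\Xi_{\tau_1}$ is the quadratic variation of a bounded martingale, so it lies in $L^2$. By dominated convergence, $\|\Xi_T\|_{L^2}\to0$ as $T\to\infty$. Lemma~\ref{l:gir} gives $\E\int_T^\infty\|g(Y^\pm)\|^2\dd\tau\leqslant3\|\Xi_T\|_{L^2}$, so the tail contributes at most $8\|\Xi_T\|_{L^2}$ to $\eta_\pm^2$. Let $\eps\to0$ and then $T\to\infty$.
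\end{proof}

\subsection{Proof of Proposition~\ref{p:sorted}}

\begin{proof}
The rescaling $(Z,Y,\tau)\mapsto(Z/R,RY,R^2\tau)$ preserves the form of \eqref{e:sde} and the value of $\cE$, so we assume $R=1$. Put $H=\log_2^{3/2}(2n)$ for the first bound and $H=1$ for the second. Below, $c$ denotes absolute constants, and $c_p$ denotes constants depending only on $p\geqslant2$.

\emph{Step 1: a net.} We claim that for $0<r\leqslant1$ the support of $\mu$ has an $r$-net $\mathcal N$ with $\log|\mathcal N|\leqslant cH/r$. For any probability measure on $\R$, the monotone functions with values in $[0,1]$ have $L^2$ metric entropy at most $c/r$ at radius $r$ \cite[Theorem 2.7.5]{vdv}. So the sorted vectors in $[-k^{-1/2},k^{-1/2}]^k$ have Euclidean metric entropy at most $c/r$, for every $k$. This proves the claim for the second bound.

In general, a sorted vector in the unit ball satisfies $|z_i|\leqslant\min(i,n+1-i)^{-1/2}$. Divide each half of the index set into the blocks on which $\min(i,n+1-i)\in[2^j,2^{j+1})$. There are $N\leqslant2\log_2(2n)$ blocks. Each has at most $2^j$ entries, all bounded by $2^{-j/2}$. A product of $(r/\sqrt N)$-nets of the blocks proves the claim.

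\emph{Step 2: denoising.} We show that for all $\tau\geqslant\tau_1$,
\begin{equation}\label{e:denoise}
\|Z-m(Y_\tau)\|_{L^p}\leqslant c_p(H/\tau)^{1/3}.
\end{equation}
Put $r=(H/\tau)^{1/3}$. The left side is at most $2$, so we may assume $r\leqslant1$. Write $Y_\tau/\tau=Z+\tau^{-1/2}\xi$. Let $z'$ and $z^*$ be the points of $\mathcal N$ nearest to $Y_\tau/\tau$ and to $Z$, respectively. Set
\[
M=\max_{z\in\mathcal N\setminus\{z^*\}}\frac{|\langle\xi,z-z^*\rangle|}{\|z-z^*\|},
\]
with $M=0$ if the set is empty. Given $Z$, this is a maximum of absolute values of standard Gaussian variables, so $\|M\|_{L^p}\leqslant c_p\sqrt{H/r}=c_pr\sqrt\tau$. By the choice of $z'$,
\[
\|z'-Z\|^2\leqslant r^2+2\tau^{-1/2}\langle\xi,z'-z^*\rangle
\leqslant r^2+2\tau^{-1/2}M\big(\|z'-Z\|+r\big).
\]
Thus $\|z'-Z\|\leqslant r+2\tau^{-1/2}M$. Since $z'$ is a function of $Y_\tau$, Jensen's inequality gives $\|Z-m(Y_\tau)\|_{L^p}\leqslant2\|Z-z'\|_{L^p}$. This proves \eqref{e:denoise}.

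\emph{Step 3: the Jacobian along the exact path.} Put
\[
\ell=\log(1/\eps),\qquad T=\ell^{3\kappa/2}/H^2,\qquad T'=T\vee\tau_1,\qquad
J=\int_{\tau_1}^{T'}\|C(Y_\tau)\|\dd\tau .
\]
By \eqref{e:ito}, the martingale $m(Y)$ has quadratic variation $\int\|C(Y)\|^2\dd\tau$. The Burkholder--Davis--Gundy and Doob inequalities hold in Hilbert space with constants independent of the dimension. Together with \eqref{e:denoise}, they give
\[
\Big\|\int_\tau^{2\tau}\|C(Y_s)\|\dd s\Big\|_{L^p}
\leqslant\sqrt\tau\,\Big\|\Big(\int_\tau^\infty\|C(Y_s)\|^2\dd s\Big)^{1/2}\Big\|_{L^p}
\leqslant c_pH^{1/3}\tau^{1/6}.
\]
Summing over $\tau=2^j\tau_1<T$ yields $\|J\|_{L^p}\leqslant c_p\ell^{\kappa/4}$.

\emph{Step 4: comparison.} The squared error is at most $4$. We may therefore assume that $\eps$ is below an absolute constant, so that $\ell\geqslant1$ and $\rho\triangleq\ell^3\eps^{1/8}<1$. Take $h$ from Lemma~\ref{l:stop} with $a=1$, and let
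\[
\Omega_1=\{K_h\leqslant\sqrt\eps,\ e^2J\leqslant\ell/8\}\subset\Omega_0 .
\]
Choose $p\geqslant2$ with $p(1-\kappa/4)\geqslant\kappa$. By Markov's inequality, $\PP(\Omega_1^c)\leqslant3\sqrt\eps+c_p\ell^{-\kappa}$.

If $\|v\|\leqslant1$, then $\dd\mu_{y+v,\tau}/\dd\mu_{y,\tau}\leqslant e^2$, so $0\preceq C(y+v)\preceq e^2C(y)$. Hence $u=Y^h-Y$ satisfies
\[
\|u'\|\leqslant e^2\|C(Y)\|\,\|u\|+\|h\|
\]
as long as $\|u\|\leqslant1$. On $\Omega_1$, up to time $T'$ or the first time that $\|u\|=1$, we get $\|u\|\leqslant\sqrt{TK_h}\exp(e^2J)\leqslant\rho$. Since $\rho<1$, this bound holds up to $T'$. The map $m$ is $1$-Lipschitz because $\|Z\|\leqslant1$. So on $\Omega_1$,
\[
\|Z-\wh Z\|\leqslant\|Z-m(Y_{T'})\|+\rho+\|m(Y^h_{T'})-Z^h\| .
\]
By \eqref{e:denoise} with $p=4$ and the last claim of Lemma~\ref{l:gir}, the first and third terms have second moments at most $c(H/T)^{2/3}=cH^2\ell^{-\kappa}$. Therefore
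\[
\E\|Z-\wh Z\|^2\leqslant cH^2\ell^{-\kappa}+3\rho^2+4\PP(\Omega_1^c)\leqslant c_\kappa H^2\ell^{-\kappa}.\qedhere
\]
\end{proof}

\subsection{Proof of Proposition~\ref{p:frustration}}

\begin{proof}
Take $h$ and $\Omega_0$ from Lemma~\ref{l:stop} with $a=1$, and put $T=\tau_\delta$. The difference $u=Y^h-Y$ is absolutely continuous. In place of the envelopes we use
\[
Y^\vee=Y+u_+=Y^h+u_-,\qquad Y^\wedge=Y-u_-=Y^h-u_+ .
\]
Let $\mathcal I=\{i:u_i>0\}$, and let $1_{\mathcal I}$ denote the projection onto these coordinates. Since $(u_+)'=1_{\mathcal I}u'$ almost everywhere,
\begin{align*}
\dd Y^\vee&=\big(m(Y^\vee)+1_{\mathcal I}h+r^\vee\big)\dd\tau+\dd B,\\
\dd Y^\wedge&=\big(m(Y^\wedge)+1_{\mathcal I^c}h-r^\wedge\big)\dd\tau+\dd B,
\end{align*}
where
\begin{align*}
r^\vee&=-1_{\mathcal I}\big(m(Y^\vee)-m(Y^h)\big)-1_{\mathcal I^c}\big(m(Y^\vee)-m(Y)\big),\\
r^\wedge&=-1_{\mathcal I}\big(m(Y)-m(Y^\wedge)\big)-1_{\mathcal I^c}\big(m(Y^h)-m(Y^\wedge)\big).
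\end{align*}
For $v\geqslant0$, the increment $m(y+v)-m(y)$ has $\ell_1$ norm at most $L\|v\|_1$, and its negative part has $\ell_1$ norm at most $\nu\|v\|_1$. Each of $r^\vee$ and $r^\wedge$ contains one increment with $v=u_-$ and one with $v=u_+$. Hence both satisfy
\[
\|r\|_1\leqslant L\|u\|_1,\qquad\|r_+\|_1\leqslant\nu\|u\|_1 .
\]
The entries of $g=C\one$ lie in $[-\nu,L]$, so $\langle g,r\rangle\leqslant L\|r_+\|_1+\nu\|r_-\|_1\leqslant2L\nu\|u\|_1$.

Define
\[
x(\tau)=\E\|u_\tau\|_1=\E S(Y^\vee_\tau-Y^\wedge_\tau),\qquad
w(\tau)=\E S\big(m(Y^\vee_\tau)-m(Y^\wedge_\tau)\big).
\]
Both vanish at $\tau_1$. The equations above and \eqref{e:ito} give, almost everywhere,
\[
x'\leqslant w+2\nu x+\E\|h\|_1,\qquad w'\leqslant4L\nu x+L\,\E\|h\|_1 .
\]
Put $\lambda=\sqrt{L\nu}\geqslant\nu$. By the Cauchy--Schwarz inequality, $\E\int_{\tau_1}^T\|h\|_1\dd\tau\leqslant\sqrt{3dT\cE}$. Integrating the two inequalities, we find for $\tau\leqslant T$ that
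\[
x(\tau)\leqslant x_0+\int_{\tau_1}^\tau\big(2\lambda+4\lambda^2(\tau-s)\big)x(s)\dd s,
\qquad x_0\triangleq(1+LT)\sqrt{3dT\cE}.
\]
The function $x_0e^{4\lambda(\tau-\tau_1)}$ satisfies the reverse inequality, because for it the integral is at most $\frac34x_0(e^{4\lambda(\tau-\tau_1)}-1)$. The kernel is nonnegative, so $x(T)\leqslant x_0e^{4\lambda T}$. On $\Omega_0$ we have $\wh Z_\delta-\bar Z_\delta=u_T/\sqrt{T(1+T)}$, and the claim follows.
\end{proof}

\end{document}
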